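# Estimating the Maximum Expected Value: One Estimator That Competes with Every Estimator of Non-Positive Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross validation estimates the largest of $M$ means with a non-positive bias, but which variant is accurate depends on the unknown means. For normal variables with a common known variance, we determine the price of not knowing them. Our benchmark is the best label-invariant estimator with a non-positive bias, chosen separately for every mean vector. Given a constant factor more samples, a single estimator matches this benchmark up to a constant, with any fixed probability, at every mean vector and for every $M$. A second estimator itself has a non-positive bias. With the same advantage in samples, its mean squared error is within $O(\log M)$ of the benchmark and within a constant of that of the maximum sample average. The factor $\log M$ is optimal, and the first guarantee is impossible without the additional samples. Both estimators can converge at a polynomial rate in $M$ where the maximum sample average and all variants of cross validation are inconsistent.

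## 1 Introduction

Model selection, the evaluation of algorithms and reinforcement learning all require the value of the best of many alternatives, each measured with noise. Formally, there are $M\ge2$ independent variables with means $\mu=(\mu_1,\dots,\mu_M)$, and the target is
$$\mu_*=\max_i\mu_i .$$

Van Hasselt (2013) compared the two standard approaches. The *maximum estimator* (ME) reports the largest sample average and has a non-negative bias. *Cross validation* (CV) selects a variable on one part of the data and evaluates it on another. Its bias is non-positive, which protects against overstating what can be achieved. He found that the ranking of the ME and the variants of CV can reverse from one problem to the next, and concluded that a good choice is difficult without knowledge of the distributions.

In this paper we ask how much that knowledge is worth. We allow a competitor to know the means up to their order, and to design any estimator for them. The only requirement is that its bias remains non-positive if the means turn out to be different. This covers all numbers of folds and all selection rules, as well as estimators that do not resemble CV.

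For normal data, the knowledge is worth little. With a constant factor more samples, one estimator matches every such competitor up to a constant factor, with any fixed probability (Theorem 1). For the mean squared error (MSE), the price is exactly of order $\log M$ (Theorems 2 and 3). The upper bounds hold at each mean vector, with no assumptions on gaps, sparsity or range.

**Overview.** Related work and notation complete this section. Section 2 defines the benchmark, and Section 3 gives the estimators and the theorems. Section 4 works out examples, Section 5 discusses limitations, and Section 6 concludes. The proofs are collected in the appendix.

### 1.1 Related Work

No unbiased estimator of $\mu_*$ exists (Blumenthal and Cohen, 1968; see also Hirano and Porter, 2012). Viakhirev et al. (2026) give sharp worst-case bounds on the biases of the ME and CV, and confirm a conjecture of van Hasselt. D'Eramo et al. (2016) and Waltz and Okhrin (2022) propose other weighted averages of the sample means.

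There is also a literature on confidence statements. Chernozhukov et al. (2013) give half-median-unbiased estimators of maxima. Andrews et al. (2024) study the mean of the selected variable. The interval of Shi and Barber (2026) also covers $\mu_*$ and adapts to the number of likely winners. Its width is at least of the order of one standard error, whereas our benchmark can be smaller by a factor $\sqrt M$. We know of no earlier guarantee against all estimators with a non-positive bias.

We use several existing ideas. Minimizing a functional over a goodness-of-fit region is Donoho's (1988) approach to one-sided inference; see also Cai et al. (2007). Competitors that know the parameters up to order come from compound decision theory (Greenshtein and Ritov, 2009). Lemma 2 is a non-centered version of a bound of Han and Niles-Weed (2024) and follows their permanent method. The lower bounds use the constrained-risk argument of Brown and Low (1996) and the second-moment method (Ingster and Suslina, 2003).

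### 1.2 Preliminaries

The variables are normal with a common known variance and are sampled equally often. The vector of sample averages is then sufficient, and we write it as
$$X\sim N(\mu,\sigma^2I_M).$$
Its law is $P_{\mu,\sigma}$. Replacing $\sigma$ by $\lambda\sigma$ corresponds to dividing the number of samples by $\lambda^2$. The root MSE of an estimator $T$ is
$$\operatorname{RMSE}_\sigma(T;\mu)=\big(E_{\mu,\sigma}(T-\mu_*)^2\big)^{1/2},$$
and the ME is $\hat\mu^{\rm ME}_*=\max_iX_i$. We write $Z$ for a standard normal variable or vector and $\Phi$ for the standard normal distribution function. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 2 The Best Estimator with a Non-Positive Bias

An estimator is *symmetric* if permuting the coordinates of $X$ does not change it. It is *conservative* at noise level $\sigma$ if it is integrable with $E_{\nu,\sigma}T\le\nu_*$ for every $\nu\in\mathbb R^M$. The benchmark is
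$$R_\sigma(\mu)=\inf\{\operatorname{RMSE}_\sigma(T;\mu):\ T\text{ symmetric and conservative}\}.$$
The estimator in the infimum may depend on $\mu$. Without the condition on the bias, it could be the constant $\mu_*$. Without symmetry, it could be told which variables are optimal.

**Cross validation.** Every $K$-fold CV estimator based on sample averages, of the low-bias or the low-variance type, has a non-positive bias (van Hasselt, 2013, Theorem 3). Its conditional expectation given $X$ is symmetric, has the same bias, and has no larger MSE. Hence $R_\sigma(\mu)$ is at most the error of the best CV estimator for $\mu$. Section 4 shows that it can be far smaller.

**Monotonicity.** The benchmark is non-decreasing in $\sigma$, because one can add independent noise to the data and average over it.

## 3 Estimators That Adapt to the Means

### 3.1 The Lowest Plausible Level

The first estimator asks how low the maximum could be, given the shape of the upper part of the data.

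A *profile* is a finitely supported non-negative measure on $\mathbb R$ with total mass $M$. We identify a vector $x$ with the profile $\sum_i\delta_{x_i}$. For a profile $y$ of observations, let $N_y(x)=y((x,\infty))$. For a profile $\nu$ of means, let
$$m_\nu(x)=\int\Phi\Big(\frac{u-x}\sigma\Big)\nu(du),\qquad 
v_\nu(x)=\int\Phi\Big(\frac{u-x}\sigma\Big)\Phi\Big(\frac{x-u}\sigma\Big)\nu(du).$$
For $\nu=\mu$, these are the mean and variance of $N_X(x)$. We measure the fit near a level $t$ with a windowed statistic of Anderson–Darling type,
$$D_t(y,\nu)=\int\frac{(N_y(x)-m_\nu(x))^2}{v_\nu(x)}\,\frac{e^{-|x-t|/\sigma}}{2\sigma}\,dx .$$
Let $d(y,y')^2$ be the minimum of $\int(a-b)^2\,\pi(da,db)$ over measures $\pi$ with marginals $y$ and $y'$. This transport distance is a metric, and $d(y,y')\le\|y-y'\|$ for vectors.

A level $t$ is *$z$-plausible* if there are profiles $y$ and $\nu$ such that
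$$\nu\text{ is supported in }(-\infty,t],\qquad D_t(y,\nu)\le2,\qquad d(X,y)<z\sigma. \tag{1}$$
We define
$$L_z(X)=\inf\{t:\ t\text{ is }z\text{-plausible}\}.$$
The only parameter is $z$, which sets the confidence. The estimator is symmetric. It is measurable because each set $\{(x,z):L_z(x)<t\}$ is open.

**Theorem 1.** *There are absolute constants $\lambda$ and $C$ such that for all $M\ge2$, $\mu\in\mathbb R^M$, $\sigma>0$ and $z\ge1$,*
$$P_{\mu,\sigma}(L_z\le\mu_*)\ge\Phi(z)\qquad\text{and}\qquad P_{\mu,\sigma}\big(L_z\ge\mu_*-Cz\,R_{\lambda\sigma}(\mu)\big)\ge\Phi(z).$$

Thus $L_z$ is a valid lower confidence bound. With probability at least $1-e^{-z^2/2}$, its error is at most $Cz$ times the root MSE of any symmetric conservative estimator that uses a fraction $\lambda^{-2}$ of the samples.

The proof shows that an arbitrary competitor can only succeed for a simple reason. Either coarse screening already achieves its accuracy, or there is a smooth non-negative weight function $w$ for which
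$$\frac{\sum_iw(\mu_i)\mu_i}{\sum_iw(\mu_i)}$$
is close to $\mu_*$ and both sums can be estimated accurately (Lemma 4). Condition (1) controls all such sums at once (Lemma 5).

### 3.2 An Estimator with a Non-Positive Bias

To control the bias and the MSE, we let the data choose $z$. Let $\Gamma$ be a large absolute constant and put
$$\hat z=1+\frac1\sigma\Big(E_Z\max_i(X_i+\Gamma\sigma Z_i)-\max_iX_i\Big).$$
The term in parentheses is a parametric bootstrap estimate of the bias of the ME at an inflated noise level. Let $T_0$ be the point of the interval $[\hat\mu_*^{\rm ME}-\hat z\sigma,\ \hat\mu_*^{\rm ME}+\hat z\sigma]$ nearest to $L_{\hat z}$. The *plausible-level* (PL) estimator is
$$\hat\mu_*^{\rm PL}=T_0-\Gamma\sigma e^{-\hat z^2/400}.$$

**Theorem 2.** *There are absolute constants $\Gamma$, $\lambda$ and $C$ such that $\hat\mu_*^{\rm PL}$ is symmetric and conservative and, for all $M\ge2$, $\mu$ and $\sigma$,*
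$$\operatorname{RMSE}_\sigma(\hat\mu_*^{\rm PL};\mu)\le C\min\Big\{1,\frac{R_{\lambda\sigma}(\mu)}\sigma\Big\}\operatorname{RMSE}_{\lambda\sigma}(\hat\mu_*^{\rm ME};\mu).$$
*In particular, $\operatorname{RMSE}_\sigma(\hat\mu_*^{\rm PL};\mu)\le C\sqrt{\log M}\,R_{\lambda\sigma}(\mu)$.*

The loss relative to the benchmark is therefore at most the error of the ME, counted in standard errors.

### 3.3 The Limits of Adaptation

No constant advantage in samples removes the logarithm, even if we permit a positive bias.

**Theorem 3.** *For every $\lambda\ge1$ there is a $c_\lambda>0$ such that, for all sufficiently large $M$, every estimator $T$ satisfies*
$$\sup_\mu\frac{\operatorname{RMSE}_\sigma(T;\mu)}{R_{\lambda\sigma}(\mu)}\ge c_\lambda\sqrt{\log M}.$$

For each sufficiently large fixed $\lambda$, the best possible worst-case ratio of MSEs is thus $\Theta(\log M)$. The next theorem shows that the guarantee of Theorem 1 is impossible with $\lambda=1$.

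**Theorem 4.** *For every $\Lambda>0$, all sufficiently large $M$ and every estimator $T$, there is a $\mu$ with*
$$P_{\mu,\sigma}\big(|T-\mu_*|\le\Lambda R_\sigma(\mu)\big)<\tfrac23 .$$

## 4 Concrete Illustrations

### 4.1 Ties and Clear Winners

Suppose that all means are equal. The ME has a bias of order $\sigma\sqrt{\log M}$. The average of all $X_i$ is conservative, so $R_\sigma(\mu)\le\sigma/\sqrt M$. By Theorem 1, the error of $L_z$ is $O(z\sigma/\sqrt M)$.

Now suppose that one mean exceeds all others by at least $4\lambda\sigma\sqrt{\log M}$. The overall average can be arbitrarily inaccurate, whereas the ME has root MSE $O(\sigma)$. By Theorem 2, so does the PL estimator.

### 4.2 A Hidden Group

A group of good variables can be visible in the data even though its members cannot be identified. CV needs to select a member in order to estimate their value. The estimators of Section 3 do not.

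**Corollary 1.** *Fix $\sigma$. Let $\lfloor M^{3/4}\rfloor$ means equal $1$ and let the others equal $0$. As $M\to\infty$, the bias of the ME tends to infinity, and the bias of every $K$-fold CV estimator tends to $-1$, uniformly in $K$. The root MSE of $\hat\mu_*^{\rm PL}$ is $O(M^{-1/4}\sqrt{\log M})$.*

## 5 Discussion

Theorems 1 and 3 separate typical error from mean squared error. The hard case in Theorem 3 is a hidden group that is barely detectable. An estimator that reports such groups must occasionally report one that is not there. This is harmless at a fixed confidence level, but it dominates the MSE when all means are equal.

**Limitations.** The proofs use independence, normality and a common known variance. CV keeps its non-positive bias without normality, and we do not claim this for the PL estimator. Our constants are very large and are not optimized, so the theorems do not show an advantage at practical sample sizes. We do not know whether every $\lambda>1$ suffices. Theorem 3 concerns the full benchmark and does not imply that a logarithm is needed to compete with CV alone.

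**Computation.** For fixed $t$, the constraints (1) are convex in $(y,\nu)$. Indeed, the integrand of $D_t$ is the square of a linear function divided by a positive linear function, and $d(X,y)^2$ is convex in the measure $y$. We have not analyzed a discretization of this convex problem.

## 6 Conclusion

For normal means, one estimator competes with all symmetric estimators of non-positive bias at every mean vector. With a constant factor more samples, not knowing the means costs a constant factor at fixed confidence and a factor $\Theta(\log M)$ in MSE.

## Appendix

We use four standard facts about normal vectors. For the first three, see Boucheron et al. (2013).

- **(G1)** If $P_{\mu,\sigma}(A)\ge\Phi(a)$, then $P_{\mu,\sigma}(\operatorname{dist}(X,A)<u\sigma)\ge\Phi(a+u)$ for all $u>0$.
- **(G2)** If $f$ is $L$-Lipschitz, then $\operatorname{Var}f(Z)\le L^2$ and $P(f(Z)-Ef(Z)\ge u)\le e^{-u^2/(2L^2)}$ for $u\ge0$.
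- **(G3)** $E\max_{i\le n}Z_i\ge\frac13\sqrt{\log n}$.
- **(G4)** $|Ef(x+\tau Z)|^2\le e^{\|x-y\|^2/\tau^2}Ef(y+\tau Z)^2$. This is the Cauchy–Schwarz inequality applied to the likelihood ratio.

All estimators and benchmarks above transform in the natural way under shifts and changes of scale. We use this to normalize $\mu_*$ and $\sigma$.

### A.1 From a Non-Positive Bias to a Separating Set

Call $\mu$ *$\varepsilon$-separated* if there is a permutation-invariant Borel set $A$ with $P_{\mu,1}(A)\ge0.9$ and with $P_{\nu,1}(A)\le0.1$ whenever $\nu_*\le\mu_*-\varepsilon$.

A conservative estimator may owe its negative bias to rare, very negative values, so thresholding it need not give such a set. Halving the noise overcomes this.

**Lemma 1.** *We have $R_\sigma(\mu)\ge\sigma/\sqrt{eM}$, and every $\mu$ is $CR_2(\mu)$-separated.*

*Proof.* For the first claim, apply (G4) with $f=T-\mu_*$, $y=\mu$ and $x=\mu-\sigma M^{-1/2}(1,\dots,1)$.

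For the second, take $T$ symmetric and conservative at noise level $2$, with root MSE $r\le2R_2(\mu)$ at $\mu$. The set
$$A=\{y:\ E(T(y+\sqrt3Z)-\mu_*)^2\le10r^2\}$$
is permutation invariant, and $P_{\mu,1}(A)\ge0.9$ by Markov's inequality. By (G4), for every $x$,
$$|ET(x+\sqrt3Z)-\mu_*|\le\sqrt{10}\,r\,e^{\operatorname{dist}(x,A)^2/6}.$$
Suppose that $P_{\nu,1}(A)>0.1$. Then (G1) gives $P_{\nu,1}(\operatorname{dist}(X,A)\ge2+u)\le e^{-u^2/2}$ for $u\ge0$. Integrating the last display under $P_{\nu,1}$ yields $|E_{\nu,2}T-\mu_*|\le Cr$. As $T$ is conservative, $\nu_*\ge\mu_*-Cr$. ∎

### A.2 Two Tools

**Lemma 2.** *Let $F>0$ and $P_1,\dots,P_n$ be probability densities, with $a_i=P_i/F-1\in L^2(F)$. Put $\tau=\frac1n\sum_i\|a_i\|^2$ and $b=\frac1n\|\sum_ia_i\|^2$. Let $\tilde P$ be the law of independent draws from $P_1,\dots,P_n$, listed in uniformly random order. If $\tau<1$, then*
$$1+\chi^2(\tilde P\,\|\,F^{\otimes n})\le\frac{e^{b/(1-\tau)}}{1-\tau}.$$

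*Proof.* Expanding the squared likelihood ratio shows that the left side equals $\operatorname{per}(G)/n!$, where $G_{ij}=1+\langle a_i,a_j\rangle$. Let $\theta_1\ge\dots\ge\theta_n\ge0$ be the eigenvalues of $G/n$, and let $\zeta$ be a circular complex normal vector with covariance $G$. Wick's formula and the inequality of arithmetic and geometric means give
$$\operatorname{per}G=E\prod_i|\zeta_i|^2\le E\big(\|\zeta\|^2/n\big)^n=n!\sum_{k_1+\dots+k_n=n}\ \prod_j\theta_j^{k_j}.$$
The last equality holds because $\|\zeta\|^2/n$ is a sum of independent exponential variables with means $\theta_j$.

Testing with a constant vector gives $\theta_1\ge1$. The trace is $1+\tau$, so $\sum_{j\ge2}\theta_j\le\tau$. The sum in the display is therefore at most $\theta_1^n\prod_{j\ge2}(1-\theta_j)^{-1}\le\theta_1^n/(1-\tau)$.

Finally, $\theta_1$ is the maximum of $\frac1n\sum_i(u+\langle a_i,f\rangle)^2$ over $u^2+\|f\|^2=1$. This expression is at most
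$$u^2+2|u|\|f\|\sqrt{b/n}+\tau\|f\|^2\le1+\frac b{n(1-\tau)}.\qquad∎$$

Below, all entire functions are real on the real line. The next lemma applies the classical representation of polynomials that are non-negative on a half-line.

**Lemma 3.** *Let $h\not\equiv0$ be entire with $h\le0$ on $(-\infty,0]$, and let $\varepsilon>0$. There is an entire $w$ such that $w(x)\ge0$ and $h(x)\le xw(x)$ for all $x\le\varepsilon$, and*
$$|\zeta w(\zeta)|\le\max_{|\xi|=3\varepsilon+2|\zeta|}|h(\xi)|\qquad(\zeta\in\mathbb C).$$

*Proof.* Let $x_1,\dots,x_m$ be the zeros of $h$ in $[0,\varepsilon]$, with multiplicity. Write $h(\zeta)=-k(\zeta)\prod_j(x_j-\zeta)$. The entire function $k$ is non-negative on $(-\infty,0)$ and has no zero in $[0,\varepsilon]$. Hence $k\ge0$ on $(-\infty,\varepsilon]$.

Define real polynomials $p$ and $q$ by $\prod_j(\sqrt{x_j}+u)=q(u^2)+up(u^2)$. Multiplying by the same identity at $-u$ gives $\prod_j(x_j-\zeta)=q(\zeta)^2-\zeta p(\zeta)^2$. So $w=kp^2$ satisfies the two real inequalities.

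Since $up(u^2)$ is the odd part of the product, $|\zeta p(\zeta)^2|\le(\sqrt\varepsilon+\sqrt{|\zeta|})^{2m}\le(2\varepsilon+2|\zeta|)^m$. On the circle $|\xi|=3\varepsilon+2|\zeta|$ we have $|k(\xi)|\le|h(\xi)|(2\varepsilon+2|\zeta|)^{-m}$. The maximum principle for $k$ completes the proof. ∎

### A.3 From a Separating Set to a Weight Function

Fix $\beta=10^8$. For $\mu_*=0$, define
$$Q=\sum_ie^{-\beta\mu_i^2}\ge1,\qquad \bar Q=\sum_ie^{-\beta\mu_i^2/2},\qquad\rho=\sqrt{\log(\bar Q/Q)}.$$
Here $Q$ counts the nearly optimal variables. The number $\rho$ bounds their typical gap, because Jensen's inequality gives
$$\sum_i\mu_i^2e^{-\beta\mu_i^2}\le\frac2\beta\rho^2Q\le\rho^2Q. \tag{2}$$

**Lemma 4.** *Let $\mu_*=0$ and let $\mu$ be $\varepsilon$-separated. Then either $\varepsilon\ge c(1+\rho)$, or there is an entire $w$, non-negative on $(-\infty,0]$, with*
$$|w(x+iy)|\le e^{-2\beta x^2+4\beta y^2},\qquad\sum_iw(\mu_i)(\mu_i+\varepsilon)\ge c(1+\rho)\sqrt Q. \tag{3}$$
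*In both cases $\varepsilon\ge c/\sqrt Q$.*

*Proof.* The last claim follows from the others, since $Q\ge1$ and the sum in (3) is at most $\varepsilon Q$. We may assume that
$$24\beta\varepsilon^2\le1+\rho^2, \tag{4}$$
as otherwise the first alternative holds.

*Step 1: a common component.* Let $\phi_u$ be the $N(u,1)$ density and $U$ the $N(0,1-1/\beta)$ density. For a density $F$, write $\|f\|_F^2=\int|f|^2/F$. Completing squares gives, for real $u$,
$$\phi_u\ge\tfrac12e^{-\beta u^2/2}U,\qquad
\|\phi_u\|_U^2=\frac{1-1/\beta}{\sqrt{1-2/\beta}}\,e^{u^2/(1-2/\beta)}\le(1+1/\beta)e^{2u^2}. \tag{5}$$
In particular, $\|\phi_u-U\|_U^2\le(1/\beta+2u^2)e^{2u^2}$. Put
$$\kappa_i=\min\{1,e^{3\beta(\varepsilon^2-\mu_i^2)}\},\qquad p_i=\tfrac12(1-\kappa_i)e^{-\beta\mu_i^2/2},$$
and let $\kappa=\sum_i\kappa_i\ge1$ and $\bar n=\sum_i(\kappa_i+p_i)$. Define the densities
$$J=\frac1\kappa\sum_i\kappa_i\phi_{\mu_i},\qquad F=\frac1{\bar n}\sum_i(\kappa_i\phi_{\mu_i}+p_iU).$$

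By (4), $e^{3\beta\varepsilon^2}Q\le2\bar Q$. Hence $\bar Q/2\le\bar n\le5\bar Q/2$, and (5) gives $F\ge U/5$. A weighted mean minimizes the weighted sum of squared distances, so
$$S:=\sum_i\big(\kappa_i\|\phi_{\mu_i}-F\|_F^2+p_i\|U-F\|_F^2\big)\le5\sum_i\kappa_i\|\phi_{\mu_i}-U\|_U^2\le\frac{10}\beta e^{3\beta\varepsilon^2}Q\le\frac{40\bar n}\beta .$$
Here we used $3\beta-2\ge2\beta$ and $2u^2e^{-\beta u^2}\le1/\beta$.

*Step 2: separation in one dimension.* We claim that every finite mixture $J'$ of densities $\phi_u$ with $u\le-\varepsilon$ satisfies
$$\kappa\|J-J'\|_U\ge\sqrt{\bar n/\beta}. \tag{6}$$
Suppose that some $J'$ does not. Generate the coordinates of $X$ independently, with one of three types each:

- with probability $\kappa_i$, coordinate $i$ is *free* and is drawn from $\phi_{\mu_i}$;
- with probability $p_i$, it is *background* and is drawn from $U$;
- otherwise it is drawn from the density proportional to $(1-\kappa_i)\phi_{\mu_i}-p_iU$, which is non-negative by (5).

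This produces $P_{\mu,1}$. In a second experiment, draw the free coordinates from $J'$ instead. Then $X_i$ has density $\kappa_iJ'+(1-\kappa_i)\phi_{\mu_i}$. Because $\kappa_i=1$ whenever $\mu_i\ge-\varepsilon$, the second law is a mixture of laws $P_{\nu,1}$ with $\nu_*\le-\varepsilon$.

Condition on the types, and let $n$ be the number of free and background coordinates. Let $(\tau,b)$ and $(\tau',b')$ be the quantities of Lemma 2 for these coordinates in the two experiments, with reference density $F$. Set $a_i=0$ for the other coordinates.

As functions of the types, the $a_i$ are independent. Their sum has mean $0$ in the first experiment and $\kappa(J'-J)/F$ in the second. Using $\kappa\ge1$, convexity and the failure of (6), we get
$$E[nb]\le E[n\tau]=S\le40\bar n/\beta,$$
$$E[n\tau']\le2S+2\kappa\|J-J'\|_F^2\le90\bar n/\beta,$$
$$E[nb']\le E[n\tau']+\kappa^2\|J-J'\|_F^2\le95\bar n/\beta .$$

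We always have $n\ge1$, and $n$ has mean $\bar n$ and variance at most $\bar n$. So $n\ge\bar n/100$ with probability at least $0.95$. With Markov's inequality, it follows that
$$\tau+b+\tau'+b'\le265\cdot20\cdot100/\beta<0.006$$
with probability at least $0.9$. On this event, Lemma 2 puts both randomly ordered samples within total variation distance $0.1$ of $F^{\otimes n}$.

The other coordinates have the same conditional law in both experiments. The probabilities of any permutation-invariant set therefore differ by at most $0.3$. This contradicts separation and proves (6).

*Step 3: duality.* The mixtures $J'$ form a convex set. By (6) and Hilbert space separation, there is a real $f$ with $\int f^2U=1$ and $\kappa\int f(J-J')\ge\sqrt{\bar n/\beta}$ for all $J'$.

The function $h_0(\zeta)=\int f\phi_\zeta$ is entire. Since $|\phi_{u+iv}|=e^{v^2/2}\phi_u$, (5) gives $|h_0(\zeta)|\le\sqrt2e^{|\zeta|^2}$. Let $m=\sup_{u\le-\varepsilon}h_0(u)$ and $h=h_0-m$. Taking $J'=\phi_u$ shows that $m$ is finite and that
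$$h\le0\text{ on }(-\infty,-\varepsilon],\qquad\sum_i\kappa_ih(\mu_i)\ge\sqrt{\bar n/\beta}.$$
Some $\mu_i\in(-\varepsilon,0]$ must then have $h_0(\mu_i)>m$, and also $m\ge h_0(-\varepsilon)$. Hence $|m|\le\sqrt2e^{\varepsilon^2}$ and $|h(\zeta)|\le3e^{\varepsilon^2+|\zeta|^2}$.

*Step 4: the weight.* Apply Lemma 3 to $h(\cdot-\varepsilon)$ and shift back. We obtain an entire $w_0$ with $w_0(x)\ge0$ and $h(x)\le(x+\varepsilon)w_0(x)$ for $x\le0$. The maximum principle on the circle of radius $|\zeta+\varepsilon|+1$ about $-\varepsilon$ gives
$$|w_0(\zeta)|\le3e^{\varepsilon^2+(6\varepsilon+2|\zeta|+2)^2}\le3e^{12}e^{\beta(\varepsilon^2+|\zeta|^2)}.$$
For every $i$,
$$\kappa_ih(\mu_i)\le e^{3\beta(\varepsilon^2-\mu_i^2)}(\mu_i+\varepsilon)w_0(\mu_i).$$
Indeed, the exponential factor equals $\kappa_i$ when $\mu_i\le-\varepsilon$. Otherwise it exceeds $\kappa_i$ and multiplies a non-negative number.

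The function $w(\zeta)=\frac13e^{-12-\beta\varepsilon^2-3\beta\zeta^2}w_0(\zeta)$ satisfies the growth bound in (3). By (4) and $\bar n\ge e^{\rho^2}Q/2$,
$$\sum_iw(\mu_i)(\mu_i+\varepsilon)\ge ce^{-4\beta\varepsilon^2}\sqrt{\bar n}\ge ce^{\rho^2/3}\sqrt Q\ge c(1+\rho)\sqrt Q.\qquad∎$$

### A.4 The Upper Bounds

Let $s=(32\beta)^{-1/2}$.

**Lemma 5.** *Let $\lambda\ge2/s$. For all $\mu$ and $\sigma$ there is a set $\mathcal B$ with $P_{\mu,\sigma}(\mathcal B)\ge1/2$ such that, for all $X\in\mathbb R^M$ and $z>0$,*
$$\mu_*-L_z(X)\le C\big(1+z+\operatorname{dist}(X,\mathcal B)/\sigma\big)R_{\lambda\sigma}(\mu).$$

*Proof.* Normalize $\mu_*=0$ and $\sigma=s$. By Lemma 1, $\mu$ is $\varepsilon$-separated with $\varepsilon=CR_2(\mu)\le CR_{\lambda\sigma}(\mu)$. Let $\mathcal B$ consist of the vectors $y$ with
$$D_0(y,\mu)\le10,\qquad\sum_ie^{-3\beta y_i^2/2}\le10Q,\qquad\#\{i:y_i\ge-2\rho-1\}\ge Q/4 .$$
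The first two statistics have means $1$ and at most $Q$, so each of these conditions fails with probability at most $0.1$. By (2), at least $Q/2$ means lie in $[-2\rho,0]$. The probability that more than half of those coordinates have noise below $-1$ is at most $2\Phi(-1/s)<0.1$. Thus $P_{\mu,s}(\mathcal B)\ge1/2$.

Let $\ell=1+z+\operatorname{dist}(X,\mathcal B)/s$. Suppose that $t=-g<0$ is $z$-plausible, with profiles $y'$ and $\nu$ as in (1). Choose $y\in\mathcal B$ with $d(y,y')\le\ell$. It suffices to show that $g\le C\ell\varepsilon$. We write $\nu(h)=\int h\,d\nu$, and similarly for other profiles. Let $Q'=\int e^{-\beta u^2}\nu(du)$.

*Step 1: smooth sums agree.* Let $\mathcal H$ be the class of entire $h$ with $|h(a+ib)|\le e^{-\beta a^2+5\beta b^2}$. We claim that
$$Q'\le C(Q+\ell^2),\qquad|\mu(h)-\nu(h)|\le C(\ell\sqrt Q+\ell^2)\quad(h\in\mathcal H). \tag{7}$$

For $h\in\mathcal H$, put $f(x)=Eh(x+isZ)$. The mean value property gives $Ef(u+sZ)=h(u)$; this is the unbiased estimator of Stefanski (1989). Cauchy's estimate gives $|h'(a+ib)|\le Ce^{-3\beta a^2/4+6\beta b^2}$. As $6\beta s^2<1/2$, it follows that $|f'(x)|\le Ce^{-3\beta x^2/4}$.

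For $u\le t\le0$ we have $|x-t|\le|x-u|+|x|$. Also, $\Phi(a)\Phi(-a)e^{|a|}\le e^{1-a^2/4}$. Therefore
$$v_\nu(x)e^{|x-t|/s}\le e^{1+|x|/s}\int e^{-8\beta(x-u)^2}\nu(du). \tag{8}$$
When $x\ge t$, the term $|x|/s$ can be omitted.

Now $y'(f)-\nu(h)=\int f'(x)(N_{y'}(x)-m_\nu(x))\,dx$. The Cauchy–Schwarz inequality, $D_t(y',\nu)\le2$ and (8) give
$$|y'(f)-\nu(h)|^2\le C\iint e^{-3\beta x^2/2+|x|/s-8\beta(x-u)^2}dx\,\nu(du)\le CQ',$$
where we used $u^2\le\frac54x^2+5(x-u)^2$. In the same way, $|y(f)-\mu(h)|^2\le CQ$.

The function $e^{-3\beta x^2/4}$ is Lipschitz, so
$$|f(a)-f(b)|\le C|a-b|\big(e^{-3\beta a^2/4}+|a-b|\big).$$
Integrate this against an optimal coupling of $y$ and $y'$. The second condition defining $\mathcal B$ gives $|y(f)-y'(f)|\le C(\ell\sqrt Q+\ell^2)$. Altogether,
$$|\mu(h)-\nu(h)|\le C\big(\sqrt{Q'}+\ell\sqrt Q+\ell^2\big).$$
Taking $h(\zeta)=e^{-\beta\zeta^2}$ proves the first part of (7), and the second part follows.

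*Step 2: a coarse bound.* We claim that
$$g\le C\big(1+\rho+\ell/\sqrt Q\big). \tag{9}$$
We may assume that $g\ge8(2\rho+1)$ and $g^2\ge512\ell^2/Q$. Then $y$ has mass at least $Q/4$ in $[-g/8,\infty)$. An optimal coupling moves mass at most $64\ell^2/g^2\le Q/8$ over a distance of $g/8$ or more. Hence $N_{y'}\ge Q/8$ on $I=[-g/2,-g/4]$.

For $x\in I$ and $u\le-g$ we have $x-u\ge|u|/2$. By the normal tail bound and (8), both $m_\nu(x)$ and $v_\nu(x)e^{|x-t|/s}$ are at most $V=e^{1-\beta g^2}Q'$ on $I$. If $V\le Q/16$, then
$$2\ge D_t(y',\nu)\ge\frac g{8s}\cdot\frac{(Q/16)^2}V\ge\frac{Q}{256V}.$$
In either case $V\ge Q/512$. With (7), this gives $e^{\beta g^2}\le C(1+\ell^2/Q)$, which implies (9).

*Step 3: the fine bound.* If $\varepsilon\ge c(1+\rho)$, then (9) already gives $g\le C\ell\varepsilon$. Otherwise, take $w$ from Lemma 4 and put $W=\mu(w)$. By (3),
$$c(1+\rho)\sqrt Q/\varepsilon\le W\le Q. \tag{10}$$
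Let $C_1$ be a large constant. If $1+\rho\le C_1\ell\varepsilon$, then (9) and $\varepsilon\ge c/\sqrt Q$ again suffice.

In the remaining case, (10) gives $W\ge cC_1\ell\sqrt Q$. In particular, $\ell\le\sqrt Q$ once $cC_1\ge1$. Both $w(\zeta)$ and $\zeta w(\zeta)$ belong to $\mathcal H$. The function $h(\zeta)=(\zeta+g)w(\zeta)$ is non-positive on the support of $\nu$. So (3) and (7) give
$$(g-\varepsilon)W\le\mu(h)\le\mu(h)-\nu(h)\le C_2(1+g)\ell\sqrt Q,$$
where $C_2$ does not depend on $C_1$. Choose $C_1$ so that also $cC_1\ge2C_2$. Then $C_2g\ell\sqrt Q\le gW/2$, and by (10),
$$g/2\le\varepsilon+C_2\ell\sqrt Q/W\le C\ell\varepsilon.\qquad∎$$

**Proof of Theorem 1.** We have $E_{\mu,\sigma}D_{\mu_*}(X,\mu)=1$. Hence
$$\mathcal A=\{y\in\mathbb R^M:D_{\mu_*}(y,\mu)\le2\}$$
has probability at least $1/2$. If $\operatorname{dist}(X,\mathcal A)<z\sigma$, then $\mu_*$ is $z$-plausible and $L_z\le\mu_*$. The first claim follows from (G1). The second follows from Lemma 5 and (G1) applied to $\mathcal B$. ∎

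**Proof of Theorem 2.** Normalize $\sigma=1$ and $\mu_*=0$. Take $\Gamma\ge200$ and $\lambda=\max\{2/s,\Gamma+1\}$. The function $\psi(a)=E\max_i(\mu_i+aZ_i)$ is non-negative and convex, with $\psi(0)=0$. The statistic $\hat z\ge1$ is 2-Lipschitz. Its mean is $b=1+\psi(\sqrt{1+\Gamma^2})-\psi(1)$, so
$$1+(\Gamma-1)\psi(1)\le b\le1+\psi(\lambda). \tag{11}$$

*The bias.* Let $\xi=\max\{\operatorname{dist}(X,\mathcal A),|\hat\mu_*^{\rm ME}|\}$. This is 1-Lipschitz, and (G1), (G2) and (11) give $E\xi\le\psi(1)+2\le b/2+2$. Applying (G2) to $\xi-\hat z$ gives
$$P(\xi\ge\hat z)\le e^{-(b/2-2)_+^2/18}\le Ce^{-b^2/80}.$$
If $\xi<\hat z$, then $L_{\hat z}\le0$ and the interval defining $T_0$ contains $0$. Hence $L_{\hat z}\le T_0\le0$. If $\xi\ge\hat z$, then $|T_0|\le2\xi$. Since $\|\xi\|_4\le Cb$,
$$\|T_0\mathbf 1\{\xi\ge\hat z\}\|_2\le Cb\,e^{-b^2/320}\le C_3e^{-b^2/400}, \tag{12}$$
where $C_3$ does not depend on $\Gamma$. By Jensen's inequality, $Ee^{-\hat z^2/400}\ge e^{-(b^2+4)/400}$. Thus $E\hat\mu_*^{\rm PL}\le0$ if we also take $\Gamma\ge2C_3$.

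*The error.* Lemma 5 holds for all $z$ simultaneously. It gives
$$\|T_0\mathbf 1\{\xi<\hat z\}\|_2\le CbR_\lambda(\mu).$$
By (G2), $P(\hat z<b/2)\le e^{-b^2/32}$, so $\|e^{-\hat z^2/400}\|_2\le2e^{-b^2/1600}$. Together with (12),
$$\|\hat\mu_*^{\rm PL}\|_2\le CbR_\lambda(\mu)+Ce^{-b^2/1600}.$$

To absorb the last term, list the means in decreasing order. By (G3), $\psi(1)\ge\frac13\sqrt{\log j}-|\mu_j|$ for every $j$. So $\log j\le18\psi(1)^2+18\mu_j^2$, and
$$Q\le\sum_je^{-36\mu_j^2}\le e^{36\psi(1)^2}\sum_jj^{-2}.$$
Lemmas 1 and 4, followed by (11), now give
$$R_\lambda(\mu)\ge R_2(\mu)\ge c/\sqrt Q\ge ce^{-18\psi(1)^2}\ge ce^{-b^2/1600}.$$
Hence $\|\hat\mu_*^{\rm PL}\|_2\le CbR_\lambda(\mu)$. We also have $\|\hat\mu_*^{\rm PL}\|_2\le Cb$, because $|\hat\mu_*^{\rm PL}|\le\xi+\hat z+\Gamma$.

At noise level $\lambda$, the root MSE of the ME is at least its bias $\psi(\lambda)$. It is also at least $\lambda/\sqrt2$, since the ME is no smaller than an optimal coordinate. By (11), $b\le C\operatorname{RMSE}_\lambda(\hat\mu_*^{\rm ME};\mu)$, which proves the main bound. Finally, this root MSE is at most $\lambda\|\max_i|Z_i|\|_2\le C\sqrt{\log M}$. ∎

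### A.5 The Lower Bounds and the Hidden Group

Let $\mu^{a,k}$ have $k$ entries equal to $a>0$ and all other entries equal to $0$. We first construct an accurate competitor for this vector.

**Lemma 6.** *Fix $a>0$. Suppose that $k\le M^{3/4}$ and $\omega:=ke^{a^2/2}/\sqrt M\ge1$. For $M\ge M_0(a)$,*
$$R_1(\mu^{a,k})\le C_a\,a/\omega,$$
*where $C_a\le C$ for all $a\ge1$.*

*Proof.* For $\nu\in\mathbb R^M$, put
$$w(x)=\Big(\frac{e^{ax/2}-1}{e^{a^2/2}-1}\Big)^2,\qquad W=\frac1k\sum_iw(\nu_i),\qquad H=\frac1k\sum_iw(\nu_i)\Big(1-\frac{\nu_i}a\Big).$$
At $\nu=\mu^{a,k}$ we have $W=1$ and $H=0$. To obtain unbiased estimators $\hat W$ and $\hat H$, expand the square. For $r\in\{0,a/2,a\}$, replace $e^{r\nu_i}$ by $e^{rX_i-r^2/2}$ and $\nu_ie^{r\nu_i}$ by $(X_i-r)e^{rX_i-r^2/2}$.

At $\nu_i=0$, these replacements have second moments $e^{r^2}$ and $(1+r^2)e^{r^2}$. The zero coordinates therefore contribute at most $C_aMe^{-a^2}/k^2=C_a/\omega^2$ to each variance, with $C_a$ bounded for $a\ge1$. The other coordinates contribute $O_a(1/k)=o(\omega^{-2})$. The fourth central moments of the individual terms sum to $O_a(M/k^4)=o(\omega^{-4})$. So, for large $M$, both $\|\hat H\|_4$ and $\|\hat W-1\|_4$ are at most $C_a/\omega$ at $\mu^{a,k}$.

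The symmetric estimator
$$T=a\big(1-\omega^{-1}-\omega\hat H^2-8(\hat W-1)^2\big)$$
thus has the stated root MSE. It remains to show that $T$ is conservative. For any $\nu$, Jensen's inequality and $\omega^{-1}+\omega H^2\ge2|H|$ give
$$E_{\nu,1}T\le a\big(1-2|H|-8(W-1)^2\big).$$
There are three cases.

- If $\nu_*\ge a$, the right side is at most $a\le\nu_*$.
- If $\nu_*<a$ and $W\ge1/2$, then $2H\ge1-\nu_*/a$, so the right side is at most $\nu_*$.
- If $W<1/2$, the right side is at most $-a$. Here $\nu_*\ge-a$, since otherwise $W\ge Mw(-a)/k\ge1/2$ for large $M$. ∎

Let $P^{a,k}$ be the law of the data when the entries of $\mu^{a,k}$ are placed in uniformly random order, and let $P^0=P_{0,\sigma}$. If $S$ and $S'$ are independent uniform subsets of sizes $k$ and $k'$, then
$$\int\frac{dP^{a,k}\,dP^{a',k'}}{dP^0}=Ee^{aa'|S\cap S'|/\sigma^2}\le\exp\Big(\frac{kk'}Me^{aa'/\sigma^2}\Big). \tag{13}$$
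The inequality holds because a hypergeometric variable has no larger exponential moments than the corresponding binomial variable (Hoeffding, 1963, Theorem 4).

**Proof of Theorem 3.** Normalize $\lambda\sigma=1$, and let $\Lambda$ be the supremum in the theorem. Take $k=\lfloor(\frac12e^{-\lambda^2}M\log M)^{1/2}\rfloor$. By (13), $dP^{1,k}/dP^0$ has second moment at most $\sqrt M$ under $P^0$. Since $R_1(0)\le M^{-1/2}$, the Cauchy–Schwarz inequality gives
$$\Big|\int T\,dP^{1,k}\Big|\le\Lambda M^{-1/4}.$$
Lemma 6 applies to every ordering of $\mu^{1,k}$ and gives
$$\Big|\int T\,dP^{1,k}-1\Big|\le C\Lambda\sqrt M/k.$$
Hence $1\le\Lambda(M^{-1/4}+C\sqrt M/k)$, which proves the claim. ∎

**Proof of Theorem 4.** Normalize $\sigma=1$, and suppose that the probability is at least $2/3$ for every $\mu$. Fix $\omega\ge1$ with $C\Lambda/\omega\le1/3$, where $C$ is the constant of Lemma 6. For $j=1,\dots,m$, put $a_j=jm$ and $k_j=\lceil\omega\sqrt Me^{-a_j^2/2}\rceil$. Let $\bar P$ be the average of the laws $P^{a_j,k_j}$. By (13),
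$$\limsup_{M\to\infty}\big(1+\chi^2(\bar P\,\|\,P^0)\big)\le e^{\omega^2}/m+\exp(\omega^2e^{-m^2/2}).$$
Fix $m$ so large that the right side is below $1.1$. For large $M$, the total variation distance between $\bar P$ and $P^0$ is then below $1/3$.

However, Lemma 6 implies $\bar P(T>1/2)\ge2/3$, and $R_1(0)\le M^{-1/2}$ implies $P^0(T>1/2)\le1/3$ for large $M$. This is a contradiction. ∎

**Proof of Corollary 1.** Let $k=\lfloor M^{3/4}\rfloor$. The claim about the ME follows from (G3). The claim about the PL estimator follows from Theorem 2 and from Lemma 6, rescaled with $a=1/(\lambda\sigma)$.

In any fold of CV, let $\pi_1$ and $\pi_0$ be the probabilities of selecting a given variable with mean $1$ and with mean $0$. Then $\pi_0\le1/(M-k)$. Swapping two means changes the law of all samples by a likelihood ratio whose eighth moment depends only on $\sigma$. Hölder's inequality gives $\pi_1\le C_\sigma\pi_0^{7/8}$. The expected estimate in this fold is therefore $k\pi_1=O(M^{-1/8})$, whereas $\mu_*=1$. ∎
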